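\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\J}{\mathbb J}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\NC}{\operatorname{NC}}

\begin{document}

\title[A short proof of Wigner theorems]
{A short proof of the Wigner theorems for symmetry classes and sample
covariance matrices with dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hofmann-Credner and Stolz determined the limit of the mean empirical
eigenvalue distribution for random matrices from the ten classical symmetry
classes and for sample covariance matrices. In their setting the entries are
standardized, have uniformly bounded moments of each order, and fall into
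classes which obey counting conditions of Schenker and Schulz-Baldes type; each
entry is independent of the entries outside its class. We derive all these
theorems from one observation about walks in an edge-coloured graph: if the
freely chosen vertices of a walk are in general position, then the walk is
confined to a tree. The observation takes a few lines to prove, and it replaces
the analysis of crossing and noncrossing pair partitions.
\end{abstract}

\maketitle

\section{Introduction}

Wigner's semicircle law \cite{Wigner} concerns matrices whose entries are
independent apart from being symmetric about the diagonal. Matrix models from
physics often have further symmetries. Besides Dyson's three ensembles
\cite{Dyson}, they include four Bogolioubov-de Gennes classes and three chiral
classes, see \cite{AZ, HHZ}. Hofmann-Credner and Stolz \cite{HS} proved analogs
of Wigner's theorem for all ten classes, allowing for dependence beyond that
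imposed by the symmetries. Their main step is a Mar\v{c}enko-Pastur theorem for
sample covariance matrices with dependent entries. The purpose of this paper is
to give a short common proof of these results.

The model of dependence is due to Schenker and Schulz-Baldes \cite{SSB}. Put
$\I_n := \{1, \ldots, n\}$. One is given an array of complex random variables
$a_n(p,q)$ and an equivalence relation $\sim_n$ on its positions. The
probabilistic assumptions are:
\begin{itemize}
\item[(I)] Each entry is centered, and is independent of the family of all
entries outside its class.
\item[(V)] $\E |a_n(p,q)|^2 = 1$.
\item[(M)] $\sup_n \max_{p,q} \E |a_n(p,q)|^k < \infty$ for every $k$.
\end{itemize}
Within a class the dependence is arbitrary. By (I), entries taken from distinct
classes are jointly independent. The hypothesis is worded in this last way in
\cite{SSB} and \cite{HS}, but it is used in the form (I), see the proofs of
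\cite[Theorem 1]{SSB} and \cite[Corollary 4.4]{HS}. We understand it in the
form (I) throughout.

For an hermitian $n \times n$ array, the classes are restricted as follows,
with all indices in $\I_n$ and $B$ a constant:
\begin{itemize}
\item[(W1)] $\max_p \#\{(q,p',q') : (p,q) \sim_n (p',q')\} = o(n^2)$,
\item[(W2)] $\max_{p,q,p'} \#\{q' : (p,q) \sim_n (p',q')\} \le B$,
\item[(W3)] $\#\{(p,q,p') : (p,q) \sim_n (q,p'),\ p \ne p'\} = o(n^2)$.
\end{itemize}
For an hermitian matrix $M$ of any size, with eigenvalues $\lambda_j$, let
$$ L_n(M) := \frac1n \sum_j \delta_{\lambda_j}. $$
The result of \cite{SSB} is that under these six conditions
$\E L_n(n^{-1/2}(a_n(p,q)))$ converges weakly to the semicircle law.

The proofs in \cite{SSB} and \cite{HS} expand a trace into closed walks and sort
the walks by the partition which $\sim_n$ induces on their steps. Once only
pair partitions are left, three arguments follow. An induction deletes pairs of
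neighbouring steps. For a crossing partition, the indices are then recounted
starting from a shortest remaining pair. For a noncrossing partition, a second
induction shows that paired steps are almost always reverses of each other. In
\cite{HS} this scheme is carried out anew for rectangular arrays, and is
supplemented by a study of joins of partitions and by a separate estimate for
vanishing entries. The model was taken further in \cite{FLS}, which treats
fluctuations, and in \cite{CFK}, which admits weights and weak correlations
between classes. Sums of independent random matrices can also be treated by
the analytic comparison theorems of \cite{BBH, BH}; see \cite{Tropp} for a more
elementary approach to \cite{BH}.

We do not sort the walks by partitions. Think of the classes as colours, and
record only the starting point of a walk and the points at which it arrives by
a new colour. Conditions (W1) and (W3) imply that for almost every such record,
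the colour of an edge between two recorded points appears on no other edge at
any recorded point. A walk with such a record can repeat a colour only by
repeating an edge. So it stays on a tree. This is the content of Lemmata
\ref{generic} and \ref{confine}, which we have not found in the literature. They
apply to any underlying graph, so square arrays, rectangular arrays and
vanishing entries are covered at once.

The other ingredients are known. The reduction to trees is the idea of Wigner's
proof, see \cite[Section 2.1]{AGZ}. The vanishing of terms in which a class
occurs once, and the crude count of walks with a given number of classes, are as
in \cite{SSB}. The recorded points are the ``generating vertices'' of the
literature on patterned matrices \cite{BS}, see also \cite{BDJ}. Passing from a
rectangular matrix to an hermitian block matrix is a standard device; in
\cite{HS} it serves for the chiral classes.

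Section \ref{notat} fixes notation, and Section \ref{walks} contains the key
argument. What remains is to count trees. This gives
\cite[Theorems 3.1, 4.1 and 5.1]{HS} in Sections \ref{wdbdg}, \ref{sample} and
\ref{chiral}, respectively. In the last two we also correct a normalization in
the statement. No result of \cite{SSB} or \cite{HS} is used.

\section{Background and notation}
\label{notat}

We use the matrix realizations of \cite{HS}. The Wigner-Dyson classes are A, AI,
AII, and the Bogolioubov-de Gennes classes are B/D, C, CI, DIII. With $Y, Z$
complex $n \times n$ matrices, they consist of the following hermitian matrices.

\begin{description}
\item[Classes A, AI, B/D] $Y$, where $Y$ is hermitian, real symmetric, or
purely imaginary and skew symmetric, respectively.
\item[Class AII]
$\left(\begin{smallmatrix} Y & Z \\ -\overline Z & \overline Y
\end{smallmatrix}\right)$, where $Y$ is hermitian and $Z$ is skew symmetric.
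\item[Class C]
$\left(\begin{smallmatrix} Y & Z \\ \overline Z & -\overline Y
\end{smallmatrix}\right)$, where $Y$ is hermitian and $Z$ is symmetric.
\item[Classes CI, DIII]
$\left(\begin{smallmatrix} Y & Z \\ Z & -Y \end{smallmatrix}\right)$, where
$Y, Z$ are both real symmetric, or both purely imaginary and skew symmetric,
respectively.
\end{description}

The chiral classes depend on a decomposition $n = s + t$.

\begin{description}
\item[Classes AIII, BDI, CII]
$\left(\begin{smallmatrix} 0 & X \\ X^* & 0 \end{smallmatrix}\right)$, where $X$
is a complex $s \times t$ matrix, a purely imaginary one, or of the form
$\left(\begin{smallmatrix} U & V \\ -\overline V & \overline U
\end{smallmatrix}\right)$ with $U, V$ complex $s \times t$ matrices,
respectively.
\end{description}

The matrices have size $N = \delta n$, where $\delta = 2$ for AII, C, CI, DIII,
CII, and $\delta = 1$ otherwise. To allow for this, the size parameter in all
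asymptotic statements may be restricted to an infinite set of integers.

A \emph{plane tree} is a rooted tree in which the children of each vertex are
linearly ordered. The number of plane trees with $l$ edges is the Catalan
number $C_l$. This is also the $2l$-th moment of the semicircle law
$\frac{1}{2\pi} \sqrt{4 - x^2}\, 1_{[-2,2]}(x)\, dx$, whose odd moments are zero
\cite[Section 2.1]{AGZ}.

Let $\NC(l)$ be the set of noncrossing partitions of $\I_l$, and let $|\pi|$ be
the number of blocks of $\pi$. For $c > 0$ the Mar\v{c}enko-Pastur law
$$ \max\{0, 1-c\}\, \delta_0 + \frac{\sqrt{4c - (x-1-c)^2}}{2\pi x}\,
1_{[(1-\sqrt c)^2,\, (1+\sqrt c)^2]}(x)\, dx $$
has $l$-th moment $\sum_{\pi \in \NC(l)} c^{|\pi|}$, see \cite{HP} or
\cite[Lecture 12]{NS}. Given $\kappa, \mu > 0$, take $c = \kappa/\mu$, push this
law forward by $x \mapsto \mu x$, and multiply it by $\mu$. The result is the
measure
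\begin{equation}
\label{nu}
\nu_{\kappa,\mu} := \max\{0, \mu - \kappa\}\, \delta_0
+ \frac{\sqrt{(x-a)(b-x)}}{2\pi x}\, 1_{[a,b]}(x)\, dx,
\end{equation}
where $a = (\sqrt\kappa - \sqrt\mu)^2$ and $b = (\sqrt\kappa + \sqrt\mu)^2$. It
has mass $P_0 := \mu$ and moments
\begin{equation}
\label{P}
P_l := \sum_{\pi \in \NC(l)} \kappa^{|\pi|} \mu^{\,l + 1 - |\pi|}
\qquad (l \ge 1).
\end{equation}

Finally, we recall the method of moments. If the moments of all orders $k \ge 0$
of a sequence of finite measures on $\R$ converge to those of a nonzero
compactly supported measure, then the sequence converges weakly to that
measure. This follows from \cite[Theorems 30.1 and 30.2]{Bill} on dividing by
the masses.

\section{Walks in coloured graphs}
\label{walks}

For each $n$ let $\Gamma_n$ be a graph with $O(n)$ vertices, in which loops are
allowed and multiple edges are not. Suppose its edges are coloured so that:
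\begin{itemize}
\item[(C1)] Each vertex lies in at most $B$ edges of any one colour.
\item[(C2)] There are $o(n^3)$ pairs of edges of equal colour.
\item[(C3)] There are $o(n^2)$ pairs of distinct edges of equal colour which
have a common vertex.
\end{itemize}
Let $A_n = (a_n(p,q))$ be an hermitian random matrix, indexed by the vertices,
with $a_n(p,q) = 0$ unless $\{p,q\}$ is an edge. Assume that each entry on an
edge is centered, satisfies (V), and is independent of the family of all
entries on edges of other colours. Assume (M) as well.

A closed walk is a \emph{tree walk} if its edges form a tree and it traverses
each of them once in each direction. Let $\tau_k(\Gamma_n)$ be the number of
tree walks of length $k$. It does not depend on the colouring, and it is zero
for odd $k$.

\begin{theorem}
\label{key}
Under these assumptions, for every fixed $k \ge 1$,
$$ \E \Tr A_n^k = \tau_k(\Gamma_n) + o(n^{k/2+1}). $$
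\end{theorem}

Call a step of a walk \emph{new} if its colour has not occurred at an earlier
step, and \emph{old} otherwise. The \emph{skeleton} $(v_0, \ldots, v_r)$ of the
walk is its starting point, followed by the end points of its new steps in
order. Thus $r$ is the number of colours used. Note that
\begin{equation}
\label{fibre}
\text{at most $(1 + kB)^k$ walks of length $k$ have a given skeleton.}
\end{equation}
Indeed, each step either goes to the next vertex of the skeleton, or follows one
of the at most $kB$ edges at the current vertex whose colour has already
occurred.

Call a tuple of vertices $(v_0, \ldots, v_r)$ \emph{generic} if its entries are
distinct and no edge $\{v_i, v_j\}$ with $i \ne j$ has the same colour as
another edge containing one of $v_0, \ldots, v_r$. The second end of that other
edge may be any vertex of $\Gamma_n$.

\begin{lemma}
\label{generic}
For fixed $r$, all but $o(n^{r+1})$ tuples $(v_0, \ldots, v_r)$ are generic.
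\end{lemma}

\begin{proof}
Only $O(n^r)$ tuples have a repeated entry. For any other nongeneric tuple there
are distinct edges $e, e'$ of equal colour with $e = \{v_i, v_j\}$, $i \ne j$,
and $v_h \in e'$. Fix $i, j, h$. If $h \in \{i,j\}$, then (C3) leaves $o(n^2)$
possibilities for $(v_i, v_j)$. If not, then (C2) leaves $o(n^3)$ possibilities
for $(v_i, v_j, v_h)$. Each remaining entry has $O(n)$ possible values.
\end{proof}

\begin{lemma}
\label{confine}
If a walk has a generic skeleton $(v_0, \ldots, v_r)$, then its edges form a
tree on $\{v_0, \ldots, v_r\}$, and the $r$ edges of this tree have distinct
colours.
\end{lemma}

\begin{proof}
We follow the walk. Suppose that the edges traversed so far form a tree on
$\{v_0, \ldots, v_i\}$ and have distinct colours, as is true at the start with
$i = 0$. A new step leads to $v_{i+1}$, which is different from
$v_0, \ldots, v_i$. So it attaches a leaf by an edge of a new colour. An old step
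starts at one of $v_0, \ldots, v_i$ and has the colour of an edge $e$ of the
tree. By genericity it traverses $e$ itself, and the tree is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
We have $\E \Tr A_n^k = \sum_w \alpha(w)$, where $w = (w_0, \ldots, w_k)$ runs
through the closed walks of length $k$ in $\Gamma_n$ and
$$ \alpha(w) := \E \prod_{j=1}^k a_n(w_{j-1}, w_j). $$
By (M) and H\"older's inequality, $\alpha(w)$ is bounded uniformly in $n$ and
$w$. If $w$ uses more than $k/2$ colours, then some colour occurs at just one
step. The corresponding factor is centered and independent of the others, so
$\alpha(w) = 0$. We may therefore sum over the set $W$ of closed walks with at
most $k/2$ colours. This set contains all tree walks of length $k$.

Let $G \subseteq W$ consist of the walks with exactly $k/2$ colours and a generic
skeleton. A walk in $W \setminus G$ has a skeleton with $r < k/2$, or a
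nongeneric one with $r = k/2$. By Lemma \ref{generic} and \eqref{fibre},
$$ \#(W \setminus G) = o(n^{k/2+1}). $$

By Lemma \ref{confine}, a walk $w \in G$ covers a tree with $k/2$ edges of
distinct colours. Being closed, it traverses each of these edges in both
directions, and having length $k$, it does so exactly once. So $w$ is a tree
walk, and by independence and (V),
$$ \alpha(w) = \prod_{\{p,q\} \text{ in the tree}} \E |a_n(p,q)|^2 = 1. $$
Hence both $\E \Tr A_n^k$ and $\tau_k(\Gamma_n)$ equal $\#G + o(n^{k/2+1})$.
\end{proof}

To evaluate $\tau_{2l}$, root the tree of a tree walk at the starting point, and
order the children of each vertex by the time of their first visit. The walk is
then the depth-first tour of this plane tree. Consequently,
\begin{equation}
\label{embed}
\tau_{2l}(\Gamma_n) = \sum_{T} \#\{\text{embeddings of $T$ into $\Gamma_n$}\},
\end{equation}
where $T$ runs through the plane trees with $l$ edges, and an embedding is an
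injective map of the vertices which sends edges to edges.

\section{Wigner-Dyson and Bogolioubov-de Gennes classes}
\label{wdbdg}

Fix one of the seven nonchiral classes, and let $\J_N \subseteq \I_N^2$ be the set
of positions at which some matrix of the class is nonzero. The positions outside
$\J_N$ lie on the diagonals of skew symmetric blocks, so there are at most $2N$
of them. Let $X_N = N^{-1/2}(a_N(p,q))$ be a random matrix of the class, and let
$\sim_N$ be an equivalence relation on $\I_N^2$.

\begin{theorem}
\label{thmsc}
Assume {\rm (I), (M), (W1), (W2), (W3)} with $N$ in place of $n$, and {\rm (V)}
for $(p,q) \in \J_N$. Then $\E L_N(X_N)$ converges weakly to the semicircle law.
\end{theorem}

\begin{proof}
Let $\Gamma_N$ have vertex set $\I_N$ and edges $\{p,q\}$ for $(p,q) \in \J_N$.
For these positions $(p,q) \sim_N (q,p)$, since a nonconstant random variable is
not independent of its conjugate. So we may colour $\{p,q\}$ by the class of
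$(p,q)$. Then (W2) gives (C1), summing (W1) over $p$ gives (C2), and (W3) gives
(C3). Thus Theorem \ref{key} applies to $\sqrt N X_N$.

For a plane tree with $l$ edges, all but $O(N^l)$ of the $N^{l+1}$ maps of its
vertices into $\I_N$ are embeddings, because only $O(N)$ positions are missing
from $\J_N$. By \eqref{embed}, $\tau_{2l}(\Gamma_N) = C_l N^{l+1} + O(N^l)$. So
$\frac1N \E \Tr X_N^k$ tends to $C_{k/2}$ for even $k$ and to $0$ for odd $k$.
\end{proof}

For class A this is the theorem of Schenker and Schulz-Baldes.

\section{Sample covariance matrices}
\label{sample}

Let $s = s(n)$ and $t = t(n)$ satisfy $s/n \to \kappa$ and $t/n \to \mu$, where
$0 < \kappa, \mu < \infty$. Let $X_n = n^{-1/2}(a_n(p,q))$ be a random
$s \times t$ matrix, and let $\sim_n$ be an equivalence relation on
$\I_s \times \I_t$. With $p, p' \in \I_s$ and $q, q' \in \I_t$, the conditions of
\cite{HS} read:
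\begin{itemize}
\item[(MP1)] $\max_p \#\{(q,p',q') : (p,q) \sim_n (p',q')\} = o(n^2)$.
\item[(MP2)] Each class has at most $B$ positions in any row and at most $B$ in
any column.
\item[(MP3)] $\#\{(p,q,q') : (p,q) \sim_n (p,q'),\ q \ne q'\} = o(n^2)$ and\\
$\#\{(p,p',q) : (p,q) \sim_n (p',q),\ p \ne p'\} = o(n^2)$.
\end{itemize}

\begin{theorem}
\label{thmmp}
Assume {\rm (I), (V), (M), (MP1), (MP2), (MP3)}. Then $\E L_n(X_n^* X_n)$
converges weakly to the measure $\nu_{\kappa,\mu}$ in \eqref{nu}, and for each
$l \ge 1$ its $l$-th moment converges to $P_l$. For $\mu = 1$ the limit is the
Mar\v{c}enko-Pastur law with parameter $\kappa$.
\end{theorem}

The limit is called a probability measure in \cite{HS}. Since
$L_n(X_n^* X_n)$ has mass $t/n$, this is literally true only for $\mu = 1$. The
moments \eqref{P} are the ones stated there.

Give a plane tree the weight $\mu^i \kappa^j$ if it has $i$ vertices of even depth
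and $j$ of odd depth. Let $Q_l$ be the total weight of the plane trees with $l$
edges, and define $Q_l'$ in the same way with $\kappa$ and $\mu$ interchanged.
Thus $Q_0 = \mu$ and $Q_0' = \kappa$. The following is a classical fact about
Narayana numbers; we include a proof.

\begin{lemma}
\label{narayana}
$Q_l = Q_l' = P_l$ for all $l \ge 1$.
\end{lemma}

\begin{proof}
Cutting the edge between the root and its first child gives
$Q_l = \sum_{i+j=l-1} Q_i Q_j'$. The right side is unchanged when $\kappa$ and
$\mu$ are interchanged. So $Q_l = Q_l'$ for $l \ge 1$, and
$$ Q_l = \kappa\, Q_{l-1} + \sum_{i=0}^{l-2} Q_i\, Q_{l-1-i}. $$
The $P_l$ have the same initial value and obey the same recursion. In fact, the
partitions in \eqref{P} in which $\{1\}$ is a block contribute $\kappa P_{l-1}$.
Those in which $i+2$ is the second smallest element of the block of $1$
correspond, by restriction, to pairs of noncrossing partitions of
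$\{2, \ldots, i+1\}$ and $\{i+2, \ldots, l\}$. The numbers of blocks add, so these
contribute $P_i P_{l-1-i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmp}]
Let $\Gamma_n$ be the complete bipartite graph between the rows and the columns
of $X_n$, and colour the edge from row $p$ to column $q$ by the class of $(p,q)$.
Then (MP2) is (C1), summing (MP1) over $p$ gives (C2), and (MP3) is (C3). Thus
Theorem \ref{key} applies to $\sqrt n\, \mathcal X_n$, where
\begin{equation}
\label{dil}
\mathcal X_n := \begin{pmatrix} 0 & X_n \\ X_n^* & 0 \end{pmatrix}.
\end{equation}
Consider a plane tree with $i$ vertices of even depth and $j$ of odd depth. An
embedding sends the former to one side of $\Gamma_n$ and the latter to the other,
so there are $t^i s^j + s^i t^j + O(n^{i+j-1})$ embeddings. For $l \ge 1$ we
obtain from \eqref{embed} and Lemma \ref{narayana}
$$ \frac1n \E \Tr (X_n^* X_n)^l = \frac{1}{2n} \E \Tr \mathcal X_n^{2l}
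= \frac{\tau_{2l}(\Gamma_n)}{2 n^{l+1}} + o(1)
\longrightarrow \frac{Q_l + Q_l'}{2} = P_l. $$
The mass $t/n$ tends to $P_0$, and the method of moments completes the proof.
\end{proof}

\section{The chiral classes}
\label{chiral}

Let $\mathcal X_N$ be a random matrix of class AIII, BDI or CII, written as in
\eqref{dil}. Its block $X_N = N^{-1/2}(a_N(p,q))$ is a complex
$\delta s \times \delta t$ matrix, where $s + t = n$ and $N = \delta n$. Suppose
that $s/n \to \kappa$ with $0 < \kappa < 1$, and that $X_N$ satisfies the
hypotheses of Theorem \ref{thmmp} with $(N, \delta s, \delta t)$ in place of
$(n, s, t)$. Then $\mu = 1 - \kappa$, and the end points in \eqref{nu} are
$$ a = 1 - 2\sqrt{\kappa(1-\kappa)}, \qquad b = 1 + 2\sqrt{\kappa(1-\kappa)}. $$

The nonzero eigenvalues of $\mathcal X_N$ are the two square roots of each
nonzero eigenvalue of $X_N^* X_N$. Counting the zero eigenvalues as well, we get
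for bounded continuous $f$
$$ \int f \, dL_N(\mathcal X_N)
= \int \bigl( f(\sqrt y) + f(-\sqrt y) \bigr)\, L_N(X_N^* X_N)(dy)
+ \frac{s-t}{n} f(0). $$
By Theorem \ref{thmmp}, the expectation of the right side tends to
$$ \int \bigl( f(\sqrt y) + f(-\sqrt y) \bigr)\, \nu_{\kappa, 1-\kappa}(dy)
+ (2\kappa - 1) f(0). $$
The atom at zero has mass $2\max\{0, 1-2\kappa\} + 2\kappa - 1 = |1 - 2\kappa|$.
Substituting $y = x^2$ in the absolutely continuous part, we arrive at the
following result.

\begin{theorem}
\label{thmchiral}
For each chiral class, under the assumptions of this section,
$\E L_N(\mathcal X_N)$ converges weakly to the probability measure
$$ |1 - 2\kappa|\, \delta_0
+ \frac{\sqrt{(x^2 - a)(b - x^2)}}{\pi |x|}\, 1_{[a,b]}(x^2)\, dx. $$
\end{theorem}

In \cite[Theorem 5.1]{HS} the factor $1/(\pi|x|)$ is printed as $2/(\pi x)$. That
expression, taken on $x > 0$, describes the absolute values of the eigenvalues.

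\end{document}
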